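\documentclass[12pt]{amsart}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\renewcommand{\AA}{\mathcal{A}}
\renewcommand{\SS}{\mathcal{S}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\artanh}{artanh}

\title{Feasible Critical Points of Sequential Decision Problems}
\author{Claude}
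\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We count the feasible critical points of the discounted reward in Markov decision processes with state aggregation and memoryless stochastic policies. On each face of the policy polytope, Dressler, Garrote-L\'opez, Mont\'ufar, M\"uller and Rose bound this number by a quantity that is exponential in the number of aggregated states. We show that after a Gaussian perturbation of the instantaneous reward, the expected number is polylogarithmic in the number of states and in the inverse frequency of the rarest observation. Here the face and the discount factor are fixed and the transition kernel is arbitrary. The bound is attained asymptotically on every face, including its leading constant. It follows from a tail estimate in which the number of states does not appear. Without a perturbation we construct polynomially many feasible critical points, so that no formula for the algebraic degree can give such a bound, and we determine the exact maximum on the edges of the policy polytope.
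\end{abstract}

\maketitle

\section{Introduction}

Large sequential decision problems are often simplified by grouping the states into a few classes and letting the agent act on the class alone. This is called state aggregation. It leads to a partially observable Markov decision process (POMDP) with deterministic observations, in which there are typically many states but few policy parameters. The reward is a nonconcave function of these parameters, and optimizing memoryless stochastic policies in POMDPs is NP-hard~\cite{VLB}. A basic measure of the difficulty of a given instance is the number of critical points of the reward.

This number has been approached through algebraic geometry. M\"uller and Mont\'ufar~\cite{MM} wrote reward optimization as a linear program with polynomial constraints and derived bounds on the number of its critical points. For state aggregation, Dressler, Garrote-L\'opez, Mont\'ufar, M\"uller and Rose~\cite{DGMMR} showed that the constraints are quadratic. Suppose that $d_o$ states lead to the observation $o$, and consider a face of the policy polytope on which $D_o+1$ actions are used at $o$. With $D=\sum_oD_o$ and $n=\sum_od_oD_o$, they deduce from~\cite{NR} that the face carries at most
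\begin{equation}\label{eq:old}
2^{n-D}\binom{n-1}{D}
\end{equation}
critical points. They point to polar degrees as a source of tighter bounds; see~\cite{MRWW} for the general theory. These methods count complex solutions. In the experiments of~\cite{DGMMR}, which use Gaussian rewards, often only a small fraction of the complex solutions is feasible, and a tighter description of the feasible ones is left open. Related work studies the quality of stationary points under aggregation~\cite{Russo}, and the set of value functions and the emergence of local maximizers in POMDPs~\cite{AM}.

\smallskip
In this paper we bound the number of feasible critical points directly. We allow an arbitrary transition kernel and an arbitrary bounded reward, and we perturb the reward at random, as in smoothed analysis~\cite{ST}. Let $\gamma$ be the discount factor, and assume for this summary that the frequencies of the observations are bounded away from zero and that the $d_o$ are large and of comparable size. For independent Gaussian noise of standard deviation $\sigma$, we replace~\eqref{eq:old} by a bound on the expectation that is asymptotic to
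\begin{equation}\label{eq:new}
\prod_{o}\left(\frac{\log(\sqrt{d_o}/\sigma)}{\arcosh(1/\gamma)}\right)^{D_o}
\end{equation}
(Theorem~\ref{thm:gauss}). This covers the standard Gaussian rewards of~\cite{DGMMR}. We prove that~\eqref{eq:new} is attained on every face, so neither the exponents nor the constant can be improved (Theorem~\ref{thm:sharp}). The upper bound comes from an exponential tail estimate for noise with bounded densities (Theorem~\ref{thm:tail}). If the noise depends only on the observation and the action, the resulting bound is independent of the number of states (Corollary~\ref{cor:statefree}).

We also treat unperturbed rewards. On an open set of data there are at least $\prod_o\lfloor (d_o-1)/D_o\rfloor^{D_o}$ feasible critical points (Proposition~\ref{prop:worst}). Hence even the exact algebraic degree is a power of the $d_o$, whereas~\eqref{eq:new} is a power of their logarithms. On an edge, where~\eqref{eq:old} equals $2^{d_o-1}(d_o-1)$, the maximum over all nonconstant reward functions is exactly $d_o-1$ (Theorem~\ref{thm:edge}).

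The idea of counting zeros through a polynomial approximation and B\'ezout's theorem goes back at least to Yomdin~\cite{Yomdin}; see~\cite{BPPSS} for analytic maps. Diatta and Lerario~\cite{DL} and Breiding, Keneshlou and Lerario~\cite{BKL} combine it with the probability of being close to a discriminant. Our upper bound follows this strategy. To reach the sharp constant, we find the optimal rate of polynomial approximation of reward functions, and we control the discriminant using only the perturbations that come from instantaneous rewards.

\smallskip
Section~\ref{sec:pomdp} fixes the setting. In Section~\ref{sec:approx} we approximate the reward function by polynomials. Section~\ref{sec:upper} contains the upper bounds and Section~\ref{sec:lower} the matching constructions. In Section~\ref{sec:worst} we discuss unperturbed rewards and compare the bounds.

\medskip
\textbf{Notation:}
We write $\Delta_{\mathcal X}$ for the probability simplex on a finite set $\mathcal X$ and $\Delta^{\mathcal X}_{\mathcal Y}$ for the Markov kernels from $\mathcal X$ to $\mathcal Y$. The relative interior of a polytope $K$ is $K^\circ$, the indicator vector of a set $E$ is $\mathbf 1_E$, and $|i|$ is the sum of the entries of a multi-index $i$. Logarithms are natural.

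\section{Partially observable Markov decision processes}\label{sec:pomdp}

We use the model of~\cite{DGMMR}. Let $\SS,\OO,\AA$ be finite sets of states, observations and actions, with cardinalities $n_\SS,n_\OO,n_\AA$. We are given a transition kernel $\alpha\in\Delta_\SS^{\SS\times\AA}$, an initial distribution $\mu\in\Delta_\SS$, a discount factor $\gamma\in(0,1)$, and a surjective observation map $g_\beta\colon\SS\to\OO$ whose fibers $S_o$ have cardinalities $d_o$. A policy $\pi\in\Delta_\AA^\OO$ generates a trajectory with $s_0\sim\mu$, $a_T\sim\pi(\cdot|g_\beta(s_T))$ and $s_{T+1}\sim\alpha(\cdot|s_T,a_T)$. Its state-action frequency, its state frequency, and its reward for $r\in\RR^{\SS\times\AA}$ are
\[
\eta^\pi_{sa}\coloneqq(1-\gamma)\sum_{T\ge0}\gamma^T\,\PP(s_T=s,\,a_T=a),\qquad
\rho^\pi_s\coloneqq\sum_a\eta_{sa}^\pi,\qquad
R_r(\pi)\coloneqq\langle r,\eta^\pi\rangle .
\]
Thus $\eta^\pi_{sa}=\rho^\pi_s\,\pi(a|g_\beta(s))$. We keep the standing assumption of~\cite{DGMMR}.

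\begin{assumption}[Positivity]\label{ass:pos}
We have $\rho_s^\pi>0$ for all $s\in\SS$ and $\pi\in\Delta_\AA^\OO$.
\end{assumption}

Throughout we fix sets $A_o\subsetneq\AA$ and the corresponding face
\[
K\coloneqq\{\pi\in\Delta_\AA^\OO:\ \pi(a|o)=0\text{ for }o\in\OO,\ a\in A_o\}.
\]
Put $A_o^c=\AA\setminus A_o$, $D_o\coloneqq|A_o^c|-1$ and $\OO_+\coloneqq\{o:D_o\ge1\}$. Sums and products over $o$ range over $\OO_+$. The face is a product of simplices of total dimension $D=\sum_oD_o$, and we assume $D\ge1$. We pick $a_o\in A_o^c$ and use the coordinates $x_{oa}=\pi(a|o)$, $a\in A_o^c\setminus\{a_o\}$, to view $K$ as a subset of $\RR^D$. The partial derivatives are denoted by $\partial_{oa}$.

\begin{definition}
The \emph{number of feasible critical points} on $K$ is
\[
\crit_K(r)\coloneqq\bigl|\{x\in K^\circ:\nabla R_r(x)=0\}\bigr|.
\]
\end{definition}

Under Assumption~\ref{ass:pos} the map $\pi\mapsto\eta^\pi$ is a smooth embedding, with inverse given by conditioning. So $\crit_K(r)$ is also the number of critical points of $\eta\mapsto\langle r,\eta\rangle$ in the interior of the associated boundary component of the feasible set. This is the number for which \cite[Theorem~11]{DGMMR} provides the bound~\eqref{eq:old}.

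Our bounds involve the three parameters
\[
\vartheta\coloneqq\arcosh\frac1\gamma,\qquad H\coloneqq\frac1{\gamma(1-\gamma)},\qquad
\omega\coloneqq\min_{\pi\in K,\ o\in\OO_+}\rho^\pi(S_o),
\]
where $\rho^\pi(S_o)=\sum_{s\in S_o}\rho_s^\pi$. Note that $H\ge4$, $e^{-\vartheta}\le\gamma$ and $\vartheta\ge\tanh\vartheta\ge\sqrt{1-\gamma}$. The minimal observation frequency $\omega$ is positive by Assumption~\ref{ass:pos} and compactness, and $\omega\ge(1-\gamma)\min_o\mu(S_o)$. It depends on the frequencies of whole fibers only, so individual states may be arbitrarily rare.

\begin{lemma}[Sensitivity]\label{lem:sens}
The following hold at every point of $K$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $|\partial_{oa}R_r|\le2\|r\|_\infty/(1-\gamma)$.
\item Let $z_{oa}\coloneqq\sum_{s\in S_o}\eta^\pi_{sa}$. For every direction $\lambda=(\lambda_o)_o\in\RR^D$ and every $o\in\OO_+$,
\[
\sum_{a\in A_o^c}|\partial_\lambda z_{oa}|\ge\frac\omega2\,\|\lambda_o\|_1 .
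\]
\end{enumerate}
\end{lemma}

\begin{proof}
The policy gradient formula~\cite{SMSM}, which holds for every $\mu$, gives
$\partial_{oa}R_r=\sum_{s\in S_o}\rho_s^\pi\,(Q^\pi(s,a)-Q^\pi(s,a_o))$. Here $Q^\pi(s,a)$ is the expectation of $\sum_T\gamma^Tr(s_T,a_T)$ when starting from $(s,a)$. This proves (a). For (b), differentiate $z_{oa}=\pi(a|o)\sum_bz_{ob}$ to get
\[
\rho^\pi(S_o)\,\lambda_{oa}=\partial_\lambda z_{oa}-\pi(a|o)\sum_b\partial_\lambda z_{ob},
\]
and sum the absolute values over $a\ne a_o$.
\end{proof}

\section{The approximate degree of the reward function}\label{sec:approx}

The degree of $R_r$ as a rational function can grow with the number of states~\cite{MM}. In this section we show that $R_r$ is approximated by polynomials at a rate that does not depend on the number of states.

\medskip
Let $\Delta$ be the probability simplex of dimension $k\ge1$, with barycentric coordinates $\pi_0,\dots,\pi_k$ and the uniform probability measure. The Bernstein polynomials of degree $t$ are $b_i=\frac{t!}{i_0!\cdots i_k!}\pi_0^{i_0}\cdots\pi_k^{i_k}$, where $|i|=t$. We give the coefficient vectors $c=(c_i)_{|i|=t}$ the norm $\|c\|_2^2=\binom{t+k}{k}^{-1}\sum_ic_i^2$, which is at most $\|c\|_\infty^2$, and we set $\mathcal B_tc\coloneqq\sum_ic_ib_i\in L^2(\Delta)$. Then
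\[
M_tf\coloneqq\mathcal B_t\mathcal B_t^*f=\binom{t+k}{k}\sum_{|i|=t}\langle f,b_i\rangle\,b_i
\]
is the Bernstein--Durrmeyer operator. Let $V_j$ be the space of polynomials of degree at most $j$ that are orthogonal to all polynomials of degree less than $j$, and let $\Pi_j$ be the orthogonal projection onto $V_j$. We recall the spectrum of $M_t$.

\begin{proposition}[Derriennic, \cite{Derriennic}]\label{prop:derriennic}
The operator $M_t$ vanishes on $V_j$ for $j>t$. For $j\le t$ it acts on $V_j$ as multiplication by
\[
\kappa_{t,j}=\frac{t!\,(t+k)!}{(t-j)!\,(t+j+k)!}=\prod_{l=1}^j\frac{t+1-l}{t+k+l}.
\]
\end{proposition}

The first part of the next lemma drives our upper bounds, and the second part our lower bounds.

\begin{lemma}[Bernstein coefficients]\label{lem:bernstein}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item For all $t,j\ge0$ and $u\ge0$ we have $\|\Pi_j\mathcal B_t\|\le(\cosh u)^{t+1}e^{-uj}$.
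\item Let $N\ge1$ and $t=\lceil N/\tanh\vartheta\rceil$. Every polynomial $P$ of degree at most $N$ with $|P|\le1$ on $\Delta$ is of the form $\mathcal B_tc$ with
\[
\|c\|_\infty\le e^{(k+1)/2}\binom{t+k}{k}^{1/2}\gamma^{t-1}e^{\vartheta N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Young's inequality gives $\int_0^v\artanh\ge uv-\log\cosh u$ for $0\le v<1$, with equality for $v=\tanh u$.

(a) We may assume $j\le t$. Then $\|\Pi_j\mathcal B_t\|^2=\|\Pi_jM_t\Pi_j\|=\kappa_{t,j}$. Since $k\ge1$,
\[
-\tfrac12\log\kappa_{t,j}\ge\sum_{l=1}^j\artanh\frac l{t+1}\ge(t+1)\int_0^{j/(t+1)}\artanh\ \ge\ uj-(t+1)\log\cosh u .
\]

(b) Put $t_0=N/\tanh\vartheta$, so that $N<t_0\le t<t_0+1$. Write $\kappa_{t,N}=\prod_{l=0}^{N-1}\frac{t-l}{t+l}\cdot\frac{t+l}{t+l+k+1}$. The second factors have product at least $(1+\frac{k+1}t)^{-N}\ge e^{-(k+1)}$. Hence
\[
-\tfrac12\log\kappa_{t,N}\le\frac{k+1}2+t_0\int_0^{\tanh\vartheta}\artanh\ =\ \frac{k+1}2+\vartheta N+t_0\log\gamma .
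\]
The operator $M_t$ is invertible on the polynomials of degree at most $N$, with smallest eigenvalue $\kappa_{t,N}$. The vector $c=\mathcal B_t^*M_t^{-1}P$ satisfies $\mathcal B_tc=P$ and $\|c\|_2^2=\langle M_t^{-1}P,P\rangle\le1/\kappa_{t,N}$. The claim follows from $\|c\|_\infty^2\le\binom{t+k}k\|c\|_2^2$.
\end{proof}

We will use twice that, for integers $N,p\ge1$,
\begin{equation}\label{eq:sum}
\sum_{l\ge0}(N+l)^pe^{-\vartheta l}\le N^p\sum_{l\ge0}(l+1)^p\gamma^l\le\frac{N^p\,p!}{(1-\gamma)^{p+1}}\le(pHN)^{p+1}.
\end{equation}

\begin{proposition}[Polynomial approximation of the reward]\label{prop:approx}
There is an absolute constant $C_0\in\mathbb N$ with the following property. For every $N\ge1$ there is a polynomial $R^N_r$ of total degree at most $N+1$, depending linearly on $r$, such that on $K$
\[
|\partial_{oa}R_r-\partial_{oa}R_r^N|\le(DHN)^{C_0D}\,e^{-\vartheta N}\,\|r\|_\infty\qquad\text{for all }o,a.
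\]
\end{proposition}

\begin{proof}
Let $\|r\|_\infty\le1$. For $\mathbf t=(t_o)_o\in\mathbb N_0^{\OO_+}$ let $\mathcal E_{T,\mathbf t}$ be the event that each $o\in\OO_+$ is observed exactly $t_o$ times during the steps $0,\dots,T$. Then $R_r=\sum_{\mathbf t}f_{\mathbf t}$, where
\[
f_{\mathbf t}(\pi)\coloneqq(1-\gamma)\sum_{T\ge0}\gamma^T\,\EE\bigl[r(s_T,a_T)\mathbf 1_{\mathcal E_{T,\mathbf t}}\bigr].
\]
We generate the trajectory by first drawing, for every $o\in\OO_+$, a list of independent actions with law $\pi(\cdot|o)$, and using the $l$-th entry at the $l$-th visit to $S_o$. Conditionally on the lists, the expectations in $f_{\mathbf t}$ do not depend on $\pi$, and they depend only on the first $t_o$ entries of each list. Moreover, $\mathcal E_{T,\mathbf t}$ is empty for $T<|\mathbf t|-1$. Grouping the truncated lists by how often each action occurs, we obtain
\[
f_{\mathbf t}=\Bigl(\bigotimes_o\mathcal B_{t_o}\Bigr)c_{\mathbf t}\qquad\text{with}\quad\|c_{\mathbf t}\|_\infty\le\gamma^{|\mathbf t|-1}.
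\]

For $\mathbf j=(j_o)_o$ let $\Pi_{\mathbf j}=\bigotimes_o\Pi_{j_o}$ act on $L^2(K)$. Suppose $j=|\mathbf j|\ge1$ and put $u=(1-1/j)\vartheta$. By convexity of $\cosh$ we have $1-\gamma\cosh u\ge(1-\gamma)/j$. Lemma~\ref{lem:bernstein}(a) and $|\OO_+|\le D$ now give
\[
\|\Pi_{\mathbf j}R_r\|_2\le\frac{e^{-uj}}\gamma\left(\frac{\cosh u}{1-\gamma\cosh u}\right)^{|\OO_+|}\le H\,(jH)^D\,e^{-\vartheta(j-1)} .
\]
The polynomial $P_j\coloneqq\sum_{|\mathbf j|=j}\Pi_{\mathbf j}R_r$ has total degree at most $j$. It has at most $(2j)^D$ summands, so $\|P_j\|_2\le H(2j^2H)^De^{-\vartheta(j-1)}$.

Next we pass from $L^2$ to $C^1$. Let $P$ have degree at most $j$ and let $x,x'\in K$. By the Markov inequality for univariate polynomials, the derivative of $v\mapsto P(x+v(x'-x))$ is bounded by $2j^2\|P\|_\infty$ on $[0,1]$. Every coordinate vector is a difference of two points of $K$, so $|\partial_{oa}P|\le4j^2\|P\|_\infty$ on $K$. Taking for $x$ a maximizer of $|P|$, we also see that $|P|\ge\|P\|_\infty/2$ on a homothetic copy of $K$ with ratio $1/(4j^2)$. Hence $\|P\|_\infty\le2(2j)^D\|P\|_2$.

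It follows that $P_j$ and its partial derivatives are bounded on $K$ by $(Hj)^{C_1D}e^{-\vartheta(j-1)}$, with an absolute constant $C_1$. The series $\sum_jP_j$ converges to $R_r$ in $L^2(K)$, and therefore also in $C^1(K)$. We set $R_r^N\coloneqq\sum_{j\le N+1}P_j$ and estimate the remainder by~\eqref{eq:sum}.
\end{proof}

\begin{remark}[The meaning of $\vartheta$]
On an edge, the series defining $R_r$ converges for complex $x$ with $|x|+|1-x|<1/\gamma$. This is the Bernstein ellipse of $[0,1]$ with parameter $e^\vartheta$. So in dimension one the rate $e^{-\vartheta N}$ is that of Bernstein's classical theorem on analytic functions.
\end{remark}

\section{Smoothed complexity of the problem}\label{sec:upper}

In this section we show that, for most rewards, $R_r$ has no more critical points than B\'ezout's theorem allows for its polynomial approximation. We begin with the class of perturbations.

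\begin{definition}\label{def:smoothed}
Partition each of the sets $S_o\times\{a\}$, $o\in\OO_+$, $a\in A_o^c$, into nonempty blocks. Let $E_1,\dots,E_M$ be all these blocks, and let $o(j)$ be the observation belonging to $E_j$. A \emph{smoothed reward} is a random vector
\[
r=r(y)=\bar r+\sum_{j=1}^My_j\mathbf 1_{E_j},
\]
where $\bar r\in\RR^{\SS\times\AA}$ is arbitrary and $y_1,\dots,y_M$ are independent with bounded densities $p_1,\dots,p_M$. We put $\phi_o\coloneqq\sum_{j:\,o(j)=o}\|p_j\|_\infty$.
\end{definition}

The finest partition perturbs the entries of the reward independently. The coarsest one adds a single random number for each observation and action.

\subsection{Bounds via polynomial approximation}

\begin{theorem}[Tail bound on the number of feasible critical points]\label{thm:tail}
There is an absolute constant $C$ such that the following holds for every POMDP with deterministic observations satisfying Assumption~\ref{ass:pos}, every face $K$, and every smoothed reward $r$. For all $B>0$ and all integers $N_o\ge1$, with $N\coloneqq\max_oN_o$,
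\[
\PP\Bigl(\|r\|_\infty\le B\ \text{ and }\ \crit_K(r)>\prod_oN_o^{D_o}\Bigr)\le(DHN)^{CD}\,\frac B\omega\sum_o\phi_o\,e^{-\vartheta N_o}.
\]
\end{theorem}

The proof uses two facts from real algebraic geometry. First, a semialgebraic family of nonempty sets has a semialgebraic choice function, and the domain of a semialgebraic map can be partitioned into finitely many semialgebraic $C^1$ manifolds on which the map is $C^1$~\cite[Chapters 6 and 7]{vdD}. Second, a subset of $\RR^m$ defined by polynomial equations of degree at most $d$ has at most $d(2d-1)^{m-1}$ connected components~\cite{Milnor}.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
For $l\ge0$ let $F^l(x;r)\in\RR^D$ have the components $\partial_{oa}R_r^{N_o+l}(x)$. They are linear in $r$ and have degree at most $N_o+l$ in $x$. Put
\[
e_o(l)\coloneqq(DH(N+l+1))^{C_0D}e^{-\vartheta(N_o+l)},\qquad
\delta_l\coloneqq(6D(N+l+1))^{2D+2}\,\frac{8B}\omega\sum_o\phi_o\,e_o(l).
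\]
By~\eqref{eq:sum} it suffices to bound the probability in the theorem by $\sum_{l\ge0}\delta_l$. We have $\PP(\|r\|_\infty\le B)\le2B\phi_o$ for every $o$. If $e_o(l)>\omega/4$ for some $o$ and $l$, then this is less than $\delta_l$ and we are done. So we assume that $e_o(l)\le\omega/4$ for all $o$ and $l$.

In the first three steps we fix $l$, write $e_o=e_o(l)$, and consider the homotopy $G_\tau\coloneqq(1-\tau)F^l+\tau F^{l+1}$. By Proposition~\ref{prop:approx}, for $\tau\in[0,1]$ and $x\in K$,
\begin{equation}\label{eq:G}
|G_\tau(x;w)_{oa}-\partial_{oa}R_w(x)|\le e_o\|w\|_\infty\qquad\text{for all }w\in\RR^{\SS\times\AA}.
\end{equation}
Call a zero $x\in K$ of $G_\tau(\cdot\,;r)$ \emph{bad} if $x\notin K^\circ$ or $\det\partial_xG_\tau(x;r)=0$. Consider the semialgebraic set
\[
\mathcal D_l\coloneqq\{(y,\tau)\in\RR^M\times[0,1]:\ \|r(y)\|_\infty\le B\text{ and }G_\tau(\cdot\,;r(y))\text{ has a bad zero}\}.
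\]

\smallskip
\emph{Step 1: $\mathcal D_l$ is almost parallel to the $\tau$-axis.}
Choose a bad zero $\hat x(y,\tau)$ semialgebraically. Partition $\mathcal D_l$ into finitely many semialgebraic $C^1$ manifolds such that, on each of them, $\hat x$ is $C^1$ and either $\det\partial_xG_\tau$ vanishes at $\hat x$ throughout or $\hat x$ stays in one facet of $K$. Differentiating $G_\tau(\hat x;r(y))=0$ along such a stratum gives
\[
\partial_xG_\tau\,d\hat x+\sum_jG_\tau(\hat x;\mathbf 1_{E_j})\,dy_j+(F^{l+1}-F^l)(\hat x;r(y))\,d\tau=0 .
\]
In both cases the linear map $\partial_xG_\tau\,d\hat x$ has rank less than $D$. At a given point of the stratum, let $\lambda\ne0$ be orthogonal to its image. Then the covector $\nu_0\,d\tau+\sum_j\nu_j\,dy_j$ with
\[
\nu_0\coloneqq\langle\lambda,(F^{l+1}-F^l)(\hat x;r(y))\rangle,\qquad\nu_j\coloneqq\langle\lambda,G_\tau(\hat x;\mathbf 1_{E_j})\rangle
\]
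vanishes on the tangent space of the stratum. Write $|\lambda|_e\coloneqq\sum_oe_o\|\lambda_o\|_1$. By~\eqref{eq:G} we have $|\nu_0|\le2B|\lambda|_e$.

To bound the $\nu_j$ from below, let $w$ be the reward that equals $e_o\operatorname{sign}(\partial_\lambda z_{oa}(\hat x))$ on $S_o\times\{a\}$ for $o\in\OO_+$, $a\in A_o^c$, and is zero elsewhere. It is a combination of the $\mathbf 1_{E_j}$ with coefficients of size at most $e_{o(j)}\le\omega/4$. By~\eqref{eq:G} and Lemma~\ref{lem:sens}(b),
\[
\sum_{j=1}^Me_{o(j)}|\nu_j|\ge\langle\lambda,G_\tau(\hat x;w)\rangle\ge\sum_oe_o\sum_a|\partial_\lambda z_{oa}(\hat x)|-\frac\omega4|\lambda|_e\ge\frac\omega4|\lambda|_e>0 .
\]
In particular the covector is nonzero, so every stratum has dimension at most $M$. On the union $\Sigma$ of the $M$-dimensional strata, the unit normal $\mathbf n$ is proportional to $\nu$, and therefore
\begin{equation}\label{eq:normal}
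|\mathbf n_0|\le\frac{8B}\omega\sum_{j=1}^Me_{o(j)}|\mathbf n_j|.
\end{equation}

\smallskip
\emph{Step 2: $\mathcal D_l$ meets few points on a line.}
Put $N'=N+l+1$. Since $\mathcal D_l$ is a semialgebraic null set, almost every line parallel to the $y_j$-axis meets it in a finite set. We claim that this set has at most $(6DN')^{2D+2}$ points.

On the line, the condition $\|r(y)\|_\infty\le B$ confines $y_j$ to an interval $[c,c']$, which we may assume nonempty. Substitute $\pi(a|o)=u_{oa}^2$ for $o\in\OO_+$, $a\in A_o^c$. The finite set is the image under $y_j$ of the real algebraic set in the variables $(u,v,y_j)$ given by
\[
\sum_au_{oa}^2=1\ \ (o\in\OO_+),\quad (y_j-c)(c'-y_j)=v^2,\quad G_\tau=0,\quad\det(\partial_xG_\tau)\prod_{o,a}u_{oa}=0.
\]
There are at most $2D+2$ variables, and all degrees are at most $3DN'$. The function $y_j$ takes finitely many values on this set, so it is constant on each connected component. The claim follows from~\cite{Milnor}.

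\smallskip
\emph{Step 3: the homotopy rarely meets $\mathcal D_l$.}
Let $Y_l\subseteq\RR^M$ be the projection of $\mathcal D_l$. The strata outside $\Sigma$ project to null sets. On $\Sigma$, the maps that forget $\tau$ and $y_j$ have Jacobians $|\mathbf n_0|$ and $|\mathbf n_j|$, respectively. The area formula and~\eqref{eq:normal} give
\[
\PP(y\in Y_l)\le\int_\Sigma|\mathbf n_0|\prod_ip_i(y_i)\le\frac{8B}\omega\sum_je_{o(j)}\|p_j\|_\infty\int_\Sigma|\mathbf n_j|\prod_{i\ne j}p_i(y_i).
\]
By the area formula again, the last integral is the expected number of points of $\Sigma$ on a line parallel to the $y_j$-axis, where $y_i$ has density $p_i$ for $i\neq j$ and $\tau$ is uniform on $[0,1]$. Step~2 yields $\PP(y\in Y_l)\le\delta_l$.

\smallskip
\emph{Step 4: counting.}
Suppose that $\|r(y)\|_\infty\le B$ and $y\notin\bigcup_lY_l$. For each $l$ the zeros of the homotopy in $K\times[0,1]$ form a compact set and none of them is bad, so they form a finite covering of $[0,1]$. Hence all maps $F^l(\cdot\,;r(y))$ have the same number of zeros in $K$, and these zeros are nondegenerate. By B\'ezout's theorem for $F^0$, this number is at most $\prod_oN_o^{D_o}$.

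By Lemma~\ref{lem:sens}(b), the derivative of $\nabla R_{r(y)}(x)$ with respect to $y$ is surjective. The parametric form of Sard's theorem shows that, for almost every $y$, all zeros of $\nabla R_{r(y)}$ in $K^\circ$ are nondegenerate. Each of them then has local degree $\pm1$. Since $F^l\to\nabla R_{r(y)}$ uniformly on $K$, any finite set of such zeros gives rise to at least as many zeros of $F^l$ for large $l$. Thus $\crit_K(r(y))\le\prod_oN_o^{D_o}$ for almost every $y$ under consideration, which finishes the proof.
\end{proof}

\begin{cor}[A bound independent of the number of states]\label{cor:statefree}
Let $\|\bar r\|_\infty\le1$, let $\sigma,\delta\in(0,1]$, and let $r_{sa}=\bar r_{sa}+y_{g_\beta(s),a}$, where the $y_{oa}$ are independent and uniform on $[-\sigma,\sigma]$. With probability at least $1-\delta$,
\[
\crit_K(r)\le\left(\frac{C'}{\sqrt{1-\gamma}}\Bigl(\log\frac1{\sigma\omega\delta}+D\log(DH)\Bigr)\right)^{D},
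\]
where $C'$ is an absolute constant.
\end{cor}

\begin{proof}
Condition on the $y_{oa}$ that do not occur in Definition~\ref{def:smoothed}. Apply Theorem~\ref{thm:tail} with $B=2$, all $N_o=N$, and $\sum_o\phi_o\le D/\sigma$. Since $N^pe^{-\vartheta N/2}\le(2p/\vartheta)^p\le(2pH)^p$, the probability that $\crit_K(r)>N^D$ is at most $(DH)^{C_2D}e^{-\vartheta N/2}/(\sigma\omega)$, with an absolute constant $C_2$. Choose the least $N$ for which this is at most $\delta$, and use $\vartheta\ge\sqrt{1-\gamma}$.
\end{proof}

\subsection{Gaussian rewards}
If every entry of the reward is perturbed independently, the noise partly averages out over each fiber. This is how the number of states enters.

\begin{theorem}[Expected number of feasible critical points]\label{thm:gauss}
Consider a POMDP with deterministic observations satisfying Assumption~\ref{ass:pos}. Let $r=\bar r+\sigma\xi$, where $\|\bar r\|_\infty\le1$, $\sigma\in(0,1]$, and $\xi\in\RR^{\SS\times\AA}$ is a standard Gaussian vector. Then
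\[
\EE\crit_K(r)\le\prod_o\left(\frac1{\arcosh(1/\gamma)}\log\frac{\sqrt{d_o}}{\sigma\omega}+c\,\log\log\frac{8n_\SS n_\AA}{\sigma\omega}\right)^{D_o},
\]
where $c$ depends only on $D$ and $\gamma$.
\end{theorem}

\begin{proof}
For $o\in\OO_+$ and $a\in A_o^c$ let $y_{oa}$ be the mean of $\sigma\xi_{sa}$ over $s\in S_o$. These means are independent Gaussians of variance $\sigma^2/d_o$. They are also independent of the vector $r-\sum_{o,a}y_{oa}\mathbf 1_{S_o\times\{a\}}$. Conditionally on this vector, $r$ is a smoothed reward with
\[
\phi_o=\frac{(D_o+1)\sqrt{d_o}}{\sigma\sqrt{2\pi}}\le\frac{D_o\sqrt{d_o}}\sigma .
\]
The bound in Theorem~\ref{thm:tail} is uniform in the deterministic part of the reward, so it also holds without the conditioning.

Put $L=\log\frac{8n_\SS n_\AA}{\sigma\omega}>2$ and $\Lambda_o=\log\frac{\sqrt{d_o}}{\sigma\omega}\in[0,L]$. For $l\ge1$ we apply Theorem~\ref{thm:tail} with $N_o=\lceil\Lambda_o/\vartheta\rceil+l$ and $B=1+2(L+l)$, and we write $U_l=\prod_oN_o^{D_o}$. We have $\PP(\|r\|_\infty>B)\le2n_\SS n_\AA e^{-2(L+l)^2}\le e^{-l}$. Hence
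\[
\PP(\crit_K(r)>U_l)\le c_1(L+l)^{c_1}e^{-\vartheta l}+e^{-l},\qquad U_{l+1}\le c_2(L+l)^D,
\]
with constants that depend only on $D$ and $\gamma$. For $l_0=\lceil c_3\log L\rceil$ with $c_3=c_3(D,\gamma)$ large enough, we get
\[
\EE\crit_K(r)\le U_{l_0}+\sum_{l\ge l_0}U_{l+1}\,\PP(\crit_K(r)>U_l)\le U_{l_0}+1\le U_{l_0+1}.
\]
Finally, $U_{l_0+1}\le\prod_o(\Lambda_o/\vartheta+l_0+2)^{D_o}$, which has the required form.
\end{proof}

As in~\cite{DGMMR}, a bound for the whole policy polytope follows by summing over its faces, with each vertex counted once.

\section{Sharpness of the bound}\label{sec:lower}

In this section we show that the leading term in Theorem~\ref{thm:gauss} is optimal on every face.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix $\gamma$, $\OO$, $\AA$, the sets $A_o$, and $\eps>0$. Let the fiber sizes and $\sigma\in(0,1]$ vary in such a way that
\[
d_o\to\infty\quad\text{and}\quad\frac{\log\log(n_\SS/\sigma)}{\log d_o}\to0\qquad\text{for all }o\in\OO_+,
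\]
and put $\mathcal N\coloneqq\prod_o\bigl(\vartheta^{-1}\log(\sqrt{d_o}/\sigma)\bigr)^{D_o}$. There are $\alpha$, $\mu$ of full support, and $\bar r$ with $\|\bar r\|_\infty\le1$ and $\omega=1/n_\OO$ such that, with probability tending to one,
\[
\crit_K(\bar r+\sigma\xi)\ge(1-\eps)\,\mathcal N
\]
and at least $(1-\eps)2^{-D}\mathcal N$ of the critical points are local maximizers on $K$.

Consequently, for fixed $\omega_0\in(0,1/n_\OO]$, the supremum of $\EE\crit_K(\bar r+\sigma\xi)$ over all data in Theorem~\ref{thm:gauss} with $\omega\ge\omega_0$ is asymptotic to $\mathcal N$.
\end{theorem}

We need polynomials of degree $N$, bounded on a $k$-dimensional simplex $\Delta$, with almost $N^k$ critical points in $\Delta^\circ$ that survive perturbations of size $e^{-\eps N}$. On a cube one can take a sum of Chebyshev polynomials, as in Chmutov's construction of nodal hypersurfaces. To transfer this to the simplex we use an arrangement of random great spheres.

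\subsection{Oscillating polynomials on a simplex}

\begin{lemma}[Folding a simplex onto a cube]\label{lem:fold}
Let $k\ge1$ and $\eps\in(0,1)$. There are an integer $q\ge1$ and polynomials $\psi_1,\dots,\psi_k$ of degree at most $q$, with $|\psi_i|\le1$ on $\Delta$, such that the following holds for $\delta=2e^{-\eps q}$. At least $(1-\eps)q^k$ pairwise disjoint compact subsets of $\Delta^\circ$ are each mapped diffeomorphically onto $[-\delta,\delta]^k$ by $\psi=(\psi_1,\dots,\psi_k)$.
\end{lemma}

\begin{proof}
Let $\mathbb S\subset\RR^{k+1}$ be the unit sphere, and let $\Gamma$ be the group of the $2^k$ diagonal sign matrices with first entry $1$. For a large integer $h$ put $q=2^{k-1}h$. Draw $v_{il}\in\mathbb S$ independently and uniformly for $1\le i\le k$ and $1\le l\le h$, and set
\[
f_i(u)\coloneqq\prod_{l=1}^h\prod_{\zeta\in\Gamma}\langle\zeta v_{il},u\rangle .
\]
This form of degree $2q$ is invariant under $\Gamma$ and under $u\mapsto-u$. Hence it is a form of degree $q$ in $u^2\coloneqq(u_0^2,\dots,u_k^2)$, and $u^2$ ranges over $\Delta$ as $u$ ranges over $\mathbb S$. For uniform $v\in\mathbb S$ the random variable $\log|\langle v,u\rangle|$ has a finite mean $\ell$ and a finite variance, neither of which depends on $u\in\mathbb S$. Put $\eps'=\eps/5$ and define $\psi_i$ by
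\[
\psi_i(u^2)=e^{-2q(\ell+\eps')}f_i(u).
\]
Choose $c>0$ with $\EE\log\max(|\langle v,u\rangle|,c)<\ell+\eps'/2$. The truncated logarithm is Lipschitz in $u$, uniformly in $v$. The law of large numbers on a finite net of $\mathbb S$ therefore shows that, with probability tending to one as $h\to\infty$, all $|\psi_i|$ are at most $1$ on $\Delta$.

A \emph{selection} consists of one linear factor $\langle w_i,\cdot\rangle$ of each $f_i$. There are $(2q)^k$ selections. For a fixed selection, the $w_i$ are independent and uniform, and almost surely they are orthogonal to exactly one pair $\pm p\in\mathbb S$. Let $\hat f_i$ be the product of the unselected factors of $f_i$. Call the selection \emph{good} if
\begin{enumerate}[label=(\roman*)]
\item the matrix $W$ with rows $w_1,\dots,w_k$ has smallest singular value at least $1/q$;
\item all coordinates of $p$, and the values at $p$ of all unselected factors, are at least $q^{-2}$ in absolute value;
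\item $|\hat f_i(p)|\ge e^{2q(\ell-\eps')}$ for all $i$.
\end{enumerate}

A fixed selection is good with probability tending to one. To see this, consider first the smallest singular value of $W$, the numbers $|p_a|$, and the numbers $|\langle\zeta w_i,p\rangle|$ for $\zeta\in\Gamma\setminus\{I\}$. Their laws do not depend on $h$, and they are almost surely nonzero. For the last ones this holds because $\zeta w_i$ is almost surely not parallel to $w_i$, while, given $w_i$, the pair $\pm p$ is uniform on the unit sphere of $w_i^\perp$. The remaining factors come from vectors $v_{il}$ that are independent of $p$. There are $O(q)$ of them, and each violates (ii) with probability $O(q^{-2})$. Given $p$, the corresponding sums $\sum_\zeta\log|\langle\zeta v_{il},p\rangle|$ are independent, with mean $2^k\ell$ and bounded variance. So (iii) follows from Chebyshev's inequality.

Thus the expected fraction of selections that are not good tends to zero. For every large $h$ we can therefore fix an outcome with $|\psi_i|\le1$ on $\Delta$ and with at least $(1-\eps)(2q)^k$ good selections.

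Consider a good selection. The pseudoinverse $W^+$ has image $p^\perp$ and norm at most $q$. On the ball $|z|\le q^{-6}$ in $\RR^k$ define
\[
u(z)\coloneqq W^+z+\sqrt{1-|W^+z|^2}\;p\ \in\ \mathbb S .
\]
Then $\langle w_i,u(z)\rangle=z_i$, $\|du\|\le2q$ and $|u(z)-p|\le2q^{-5}$. For large $q$ the coordinates of $u(z)$ and the unselected factors stay at least $q^{-2}/2$ in absolute value. Hence the gradient of $\log|\hat f_i(u(z))|$ has norm at most $8q^4$. It follows that the map
\[
z\longmapsto\left(\frac{f_i(u(z))}{\hat f_i(p)}\right)_i=\left(z_i\,\frac{\hat f_i(u(z))}{\hat f_i(p)}\right)_i
\]
fixes $0$ and has Jacobian matrix $I+O(q^{-2})$ on the ball. For large $q$ it has a smooth inverse on the ball of radius $q^{-6}/2$. By (iii), $\psi_i(u(z)^2)$ is the $i$-th component of this map times a constant of absolute value at least $e^{-4q\eps'}$. Also $\sqrt k\,\delta e^{4q\eps'}=2\sqrt k\,e^{-q\eps'}<q^{-6}/2$ for large $q$. We obtain a smooth map $\chi\colon[-\delta,\delta]^k\to\Delta^\circ$ with $\psi\circ\chi=\mathrm{id}$ and $\chi(0)=p^2$.

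The map $\psi$ is a local diffeomorphism along the image of $\chi$. So the set where two such sections agree is open and closed in the cube, and two sections either coincide or have disjoint images. By (ii), different good selections give different pairs $\pm p$. At most $2^k$ pairs have the same square $p^2$. This leaves at least $(1-\eps)q^k$ sections with disjoint images.
\end{proof}

\begin{lemma}[Stable critical points]\label{lem:osc}
Let $k\ge1$ and $\eps\in(0,1/2)$. For all large $N$ there is a polynomial $P$ of degree at most $N$, with $|P|\le1$ on $\Delta$, that has the following property. Every $f\in C^1(\Delta)$ with $\|\nabla f-\nabla P\|_\infty\le e^{-2\eps N}$ has at least $(1-2\eps)N^k$ critical points in $\Delta^\circ$, including at least $(1-2\eps)(N/2)^k$ local maximizers.
\end{lemma}

\begin{proof}
Fix $q,\psi,\delta$ as in Lemma~\ref{lem:fold}. Let $m=\lfloor N/q\rfloor$, let $T_m$ be the Chebyshev polynomial of degree $m$, and put
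\[
P\coloneqq\frac1k\Bigl(\frac\delta2\Bigr)^m\sum_{i=1}^kT_m(\psi_i/\delta).
\]
Since $\delta\le1$, we have $|T_m(z)|\le(2/\delta)^m$ for $|z|\le1/\delta$, and so $|P|\le1$ on $\Delta$.

On each set from Lemma~\ref{lem:fold} we use the coordinates $z=\psi/\delta\in[-1,1]^k$. The $m$ zeros of $T_m$ bound $m-1$ intervals, whose products are $(m-1)^k$ boxes. At these zeros $T_m'$ alternates in sign and satisfies $|T_m'|\ge m$. Since $(\delta/2)^m\ge e^{-\eps N}$, the derivative $\partial P/\partial z_i$ has opposite signs and absolute value at least $e^{-\eps N}/k$ on the two facets of a box on which $z_i$ is constant. The coordinates do not depend on $N$, so $\partial(f-P)/\partial z_i=O(e^{-2\eps N})$. For large $N$ the derivatives of $f$ thus have the same strict signs on these facets. By the Poincar\'e--Miranda theorem, $f$ has a critical point in the interior of every box.

In at least $\lfloor(m-1)/2\rfloor^k$ of the boxes all $T_m(z_i)$ are nonnegative. There the gradient of $f$ points inward, so the maximum of $f$ over the box is attained in its interior. Multiplying both counts by $(1-\eps)q^k$ gives the claim for large $N$.
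\end{proof}

\subsection{Realization by a decision process}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The last assertion follows from the first one and Theorem~\ref{thm:gauss}. For the first one we may assume $\eps<1/2$. We give each fiber initial mass $1/n_\OO$ and use no transitions between different fibers, so that $\omega=1/n_\OO$. On the fibers with $o\notin\OO_+$ all states are absorbing and $\mu$ is uniform. Then $n_\OO R_r$ is a sum of functions of the separate variables $\pi(\cdot|o)$, and the numbers of critical points and of local maximizers multiply. So we treat a single $o\in\OO_+$ and regard $S_o$ as the whole state space.

Put $k=D_o$, $d=d_o$, and
\[
\Lambda=\log(\sqrt d/\sigma),\qquad N=\lfloor\Lambda/(\vartheta+3\eps)\rfloor,\qquad t=\lceil N/\tanh\vartheta\rceil.
\]
Let $P$ be the polynomial of Lemma~\ref{lem:osc}, and write $P=\sum_{|i|=t}c_ib_i$ as in Lemma~\ref{lem:bernstein}(b). We split $S_o$ into classes of almost equal size: one for each $i\in\mathbb N_0^{A_o^c}$ with $|i|\le t$, and one terminal class. The number of classes is $Q=O(N^{k+1})$. By the hypothesis on the fiber sizes, eventually $Q\le d$, and then each class has at least $d/(2Q)$ states.

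From a class $i$ with $|i|<t$, an action $a\in A_o^c$ leads to a uniformly random state in the class obtained by increasing $i_a$ by one. All other transitions lead to a uniformly random state of the terminal class. We set $\bar r_{sa}=c_i/\|c\|_\infty$ if $s$ lies in a class $i$ with $|i|=t$, and $\bar r_{sa}=0$ otherwise.

First let the process start uniformly in the class $i=0$. At time $t$ it is in the class $i$ with probability $b_i(\pi)$. Hence
\[
R_{\bar r}=\theta P,\qquad\text{where}\quad\theta=\frac{(1-\gamma)\gamma^t}{\|c\|_\infty}\ge N^{-O(1)}e^{-\vartheta N}.
\]
At every time the state is uniform within its class. So $R_\xi=R_{\bar\xi}$, where $\bar\xi_{sa}$ is the mean of $\xi_{s'a}$ over the states $s'$ in the class of $s$. There are $Qn_\AA$ such means, each Gaussian with variance at most $2Q/d$. With probability tending to one, $\|\bar\xi\|_\infty\le Q/\sqrt d$ and all entries of $r=\bar r+\sigma\xi$ on $S_o\times\AA$ have size at most $d$. On this event Lemma~\ref{lem:sens}(a) gives $\|\nabla R_{\sigma\xi}\|_\infty\le2Qe^{-\Lambda}/(1-\gamma)$.

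To obtain full support, we mix the initial distribution with the uniform distribution on $S_o$, giving the latter the weight $e^{-\Lambda}/d$. The reward function is linear in the initial distribution. By Lemma~\ref{lem:sens}(a), its gradient changes by at most $4e^{-\Lambda}/(1-\gamma)$. Altogether, for large $d$ and with probability tending to one,
\[
\|\nabla(R_r/\theta)-\nabla P\|_\infty\le N^{O(1)}e^{\vartheta N-\Lambda}\le N^{O(1)}e^{-3\eps N}\le e^{-2\eps N}.
\]
Lemma~\ref{lem:osc} provides $(1-2\eps)N^k$ critical points and $(1-2\eps)(N/2)^k$ local maximizers. We take the product over $o$. Since $\eps$ can be chosen arbitrarily small, the theorem follows.
\end{proof}

\begin{remark}[Standard Gaussian rewards]\label{rem:centered}
Suppose that some fiber $S_o$ with $o\notin\OO_+$ contains two states $s_+,s_-$. Then the lower bound on $\crit_K$ holds already for $\bar r=0$ and $\sigma=1$, with $\omega\ge(1-\gamma)/n_\OO$. In the construction above, let a class $i$ with $|i|=t$ lead to the absorbing states $s_\pm$ with probabilities $(1\pm c_i/\|c\|_\infty)/2$. Let $\xi_\pm$ be the reward of the only action used in $s_\pm$. The reward function is still a sum over the fibers. Up to an additive constant, the term $\theta P$ is replaced by $\gamma^{t+1}(\xi_+-\xi_-)P/(2\|c\|_\infty)$. Since $|\xi_+-\xi_-|\ge1/N$ with probability tending to one, the same estimates apply.
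\end{remark}

\section{Worst-case complexity of the problem}\label{sec:worst}

In this section the reward is not perturbed. We first show that genericity alone does not give polylogarithmic bounds.

\subsection{Bounds for arbitrary rewards}

\begin{proposition}[Many feasible critical points]\label{prop:worst}
For all $\gamma$, all fiber sizes and every face $K$, there is a nonempty open set of data $(\alpha,\mu,r)$ satisfying Assumption~\ref{ass:pos} on which $R_r$ has at least $\prod_o\lfloor(d_o-1)/D_o\rfloor^{D_o}$ nondegenerate critical points in $K^\circ$.
\end{proposition}

\begin{proof}
As before, we use no transitions between fibers and treat a single $o\in\OO_+$. We may assume that $L=\lfloor(d_o-1)/D_o\rfloor\ge1$. Choose an initial state $s_*\in S_o$, and label $D_oL$ further states by the pairs $(a,j)$ with $a\in A_o^c\setminus\{a_o\}$ and $1\le j\le L$. Such an action $a$ leads from $(a,j)$ to $(a,\min(j+1,L))$, and from every other state of $S_o$ to $(a,1)$. All remaining actions lead to $s_*$.

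The process is in the set $\{(a,j'):j'\ge j\}$ exactly when the last $j$ actions were equal to $a$. So this set has frequency $(\gamma x_{oa})^j$, and rewarding the action $a$ on it gives the reward function $\gamma^jx_{oa}^{j+1}$. Rewarding $a$ everywhere gives $x_{oa}$. Hence $\sum_{a}f(x_{oa})$ is a reward function for every polynomial $f$ of degree $L+1$. If $f'$ has $L$ simple zeros in $(0,1/D_o)$, this function has $L^{D_o}$ nondegenerate critical points in the open simplex. They persist under small changes of $(\alpha,\mu,r)$, which we can use to give $\mu$ full support.
\end{proof}

On edges this construction is optimal. The proof uses degree elevation, a standard tool for rational B\'ezier curves~\cite{Farin}.

\begin{theorem}[Exact maximum on edges]\label{thm:edge}
Let $K$ be an edge, with $\OO_+=\{o\}$. For all $\alpha$, $\mu$, $\gamma$ and $r$, either $R_r$ is constant on $K$ or $\crit_K(r)\le d_o-1$. Equality holds on a nonempty open set of data.
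\end{theorem}

\begin{proof}
Put $d=d_o$ and let $x\in(0,1)$ be the coordinate on $K^\circ$. Let $P_x$ be the row-stochastic state transition matrix and $r_x\in\RR^\SS$ the vector of expected instantaneous rewards. Then
\[
R_r(x)=(1-\gamma)\mu^\top(I-\gamma P_x)^{-1}r_x=-\frac{1-\gamma}{\det(I-\gamma P_x)}\det\begin{pmatrix}I-\gamma P_x&r_x\\ \mu^\top&0\end{pmatrix}.
\]
In both determinants, each of the $d$ rows indexed by $S_o$ is a combination of two constant rows with weights $x$ and $1-x$, and all other rows are constant. Expanding these rows and putting $z=x/(1-x)$ gives
\[
R_r(x)=h(z)\coloneqq\frac{\sum_{j=0}^df_jz^j}{\sum_{j=0}^dg_jz^j}.
\]
Each $g_j$ is positive, being a sum of determinants $\det(I-\gamma P)$ with $P$ stochastic.

We claim that, for arbitrary real $f_j$, the derivative $h'$ changes sign at most $d-1$ times on $(0,\infty)$. Otherwise there are points $z_0<\dots<z_{d+1}$ at which the values of $h$ form a \emph{zigzag}, meaning that their consecutive differences are nonzero and alternate in sign. Multiply the numerator and the denominator of $h$ by $(1+z)^m$, and let
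\[
c_i^m\coloneqq\frac{\sum_jf_j\binom m{i-j}}{\sum_jg_j\binom m{i-j}},\qquad0\le i\le d+m,
\]
be the quotient of the coefficients of $z^i$. If $m\to\infty$ and $i/m\to z/(1+z)$, then $\binom m{i-j}/\binom mi\to z^j$, and so $c_i^m\to h(z)$. For large $m$ the sequence $c^m$ therefore contains a zigzag with $d+2$ terms.

On the other hand, $c^{m+1}$ has the same first and last entries as $c^m$, and every other entry $c_i^{m+1}$ is a convex combination of $c_{i-1}^m$ and $c_i^m$. Thus $c^{m+1}$ arises from $c^m$ by inserting intermediate values between neighbors and then deleting entries. Neither operation increases the maximal length of a zigzag. Since $c^0$ has only $d+1$ entries, this is a contradiction, and the claim holds.

Now let $h$ be nonconstant. Suppose that on $(0,\infty)$ the derivative $h'$ has $n_0$ zeros of odd order, and $n_\pm$ zeros of even order near which it has the sign $\pm$. The function $h_0=z^d/\sum_jg_jz^j$ has a positive derivative. For small $\eps>0$ the derivative of $h\mp\eps h_0$ changes sign at least $n_0+2n_\pm$ times. By the claim both numbers are at most $d-1$, and hence $n_0+n_++n_-\le d-1$. Equality on an open set follows from Proposition~\ref{prop:worst}.
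\end{proof}

\subsection{Evaluation of the bounds}

Table~\ref{table} compares the results for a blind controller, that is, a single observation with $d=n_\SS$ states. In this case $\omega=1$, so the bounds are uniform over all transition kernels and initial distributions satisfying Assumption~\ref{ass:pos}. By Proposition~\ref{prop:worst}, the second row is a lower bound for any estimate that holds for all generic data, and in particular for the algebraic degree.

\begin{table}[ht]
\centering
\footnotesize
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
 & edge & face of dimension $D$\\ \hline
Bound of \cite[Theorem 11]{DGMMR} & $2^{d-1}(d-1)$ & $2^{(d-1)D}\binom{dD-1}{D}$\\ \hline
Maximum for generic data & $d-1$ & at least $\lfloor(d-1)/D\rfloor^D$\\ \hline
Largest expectation, Gaussian noise & $\sim\log d/(2\vartheta)$ & $\sim(\log d/(2\vartheta))^D$\\ \hline
Noise on the actions, probability $1-\delta$ & bounded in $d$ & bounded in $d$\\ \hline
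\end{tabular}
\vspace{0.2cm}
\caption{Feasible critical points of a blind controller as $d\to\infty$, with $D$, $\gamma$, $\sigma$ and $\delta$ fixed.}\label{table}
\end{table}

\begin{example}
For a blind controller with two actions, Theorem~\ref{thm:edge} lowers the bound $n_\SS$ of \cite[Proposition~21]{MM} to the optimal value $n_\SS-1$. With three states,~\eqref{eq:old} allows $8$ critical points on the edge, and the computations in \cite[Table~2]{DGMMR} find $4$ complex ones besides the two vertices. At most $2$ of them can lie in the open edge.
\end{example}

\section{Conclusion and Outlook}

With many states and few policy parameters, the typical number of feasible critical points is governed by the degree of a good polynomial approximation of the reward function, which is far smaller than its degree as a rational function. We determined the largest expected number under Gaussian perturbations asymptotically on every face, and the largest number for arbitrary rewards on edges.

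The smoothed bounds have limits. They concern feasible points and do not reduce the number of complex solutions that a homotopy method has to track. Their lower order terms grow with $D$ and $H$, so they need not improve on~\eqref{eq:old} when the fibers are small. We do not know whether the dependence on $\omega$ in Theorem~\ref{thm:gauss} can be removed, or whether that theorem is sharp for $\bar r=0$ on the faces not covered by Remark~\ref{rem:centered}. The exact maximum for unperturbed rewards on faces of dimension at least two also remains open.

\end{document}
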